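# A Rockafellar Integration Theorem for Diagonal Subdifferential Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which set-valued operators on an open convex subset of a Banach space are diagonal subdifferentials of bifunctions that vanish on the diagonal, satisfy the triangle inequality, and are convex and lower semicontinuous in the second variable. The criterion is a form of cyclic monotonicity in which cycles are replaced by finite stationary Markov chains. It comes with a formula for the largest such bifunction. In dimension at least two, neither cycles nor chains with a bounded number of random states suffice. For any given bound, an operator can pass all these tests, be locally a diagonal subdifferential, and still have no cyclically monotone selection.

**Key Words.** diagonal subdifferential operator, triangle inequality, cyclic monotonicity, Markov chain, integration of set-valued operators

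**AMS subject classification.** 47H04, 47H05, 49J53, 90C25

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with dual $X^*$, and let $C\subseteq X$ be nonempty and convex. We write $B_{X^*}$ for the closed dual unit ball, $\delta_C$ and $N_C$ for the indicator function and the normal cone of $C$, and $\partial$ for the convex subdifferential. Hilbert spaces are identified with their duals, and their closed unit ball is denoted by $B$. In $\mathbb R^2$ we use polar coordinates $(r,\theta)$ and the associated orthonormal frame $e_r,e_\theta$.

For an operator $T:C\rightrightarrows X^*$ put $\sigma_T(x,v)=\sup\{\langle x^*,v\rangle:x^*\in T(x)\}$. We call $T$ *regular* if its values are nonempty, convex and weak\* compact and
$$\limsup_{t\searrow0}\sigma_T(x+t(y-x),y-x)\le\sigma_T(x,y-x)\quad\forall x,y\in C.$$
For operators with such values, this inequality holds whenever $T$ is *Lipschitz*, a term that always refers to the Hausdorff distance. A *selection* of $T$ is a map $s:C\to X^*$ with $s(x)\in T(x)$ for all $x\in C$.

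An operator is *cyclically monotone* if $\sum_{i=0}^m\langle x_i^*,x_{i+1}-x_i\rangle\le0$ for all points $(x_i,x_i^*)$ of its graph, where $x_{m+1}=x_0$. Our model is the following classical result.

**Theorem 1** *(Rockafellar [10]) An operator $S:X\rightrightarrows X^*$ with nonempty graph is cyclically monotone if and only if there is a proper, convex and lower semicontinuous function $f$ such that $S(x)\subseteq\partial f(x)$ for all $x\in X$.*

Denote by $\mathcal F(C)$ the class of bifunctions $F:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

(i) $F(x,\cdot)$ is convex and lower semicontinuous on $C$;

(ii) $F(x,x)=0$;

(iii) $F(x,z)\le F(x,y)+F(y,z)$.

The *diagonal subdifferential operator* of $F$ is given on $C$ by
$$A^F(x)=\{x^*\in X^*:F(x,y)\ge\langle x^*,y-x\rangle\ \forall y\in C\}.$$
For closed $C$, Boţ and Csetnek [2] proved a Brøndsted-Rockafellar Theorem for these operators by means of the variational principle of [1]. The choice $F(x,y)=f(y)-f(x)$ gives convex subdifferentials. The class is much larger, however: on $C=X$, the bifunction $\|y-x\|$ gives the constant operator $B_{X^*}$.

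We ask which operators arise in this way. Let us say that $T$ is *integrable on $C$* if $T=A^F$ on $C$ for some $F\in\mathcal F(C)$.

A *chain* in $C$ consists of points $x_0,\dots,x_m\in C$, not necessarily distinct, a stochastic matrix $(p_{ij})_{i,j=0}^m$, and weights $\mu_i\ge0$ with $\mu_0=1$ and $\sum_i\mu_ip_{ij}=\mu_j$ for all $j$. We put $\overline x_i=\sum_jp_{ij}x_j$ and speak of a chain *from $x_0$ to $\overline x_0$*. The state $i$ is *random* if the $i$-th row of the matrix has more than one nonzero entry.

A regular operator $T$ will be called *Markov monotone* if every chain in $C$ satisfies
$$\sigma_T(x_0,\overline x_0-x_0)\le\sum_{i=1}^m\mu_i\,\sigma_T(x_i,x_i-\overline x_i).\tag{1}$$
The right-hand side is the *cost* of the chain. For a *cycle*, where each state $i$ moves to $i+1$ modulo $m+1$ and all weights equal $1$, inequality (1) says that
$$\forall x_0^*\in T(x_0)\ \ \exists x_1^*\in T(x_1),\dots,x_m^*\in T(x_m):\quad\sum_{i=0}^m\langle x_i^*,x_{i+1}-x_i\rangle\le0.\tag{2}$$

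In Section 2 we show that the integrable operators on an open convex set are exactly the regular Markov monotone ones. For Lipschitz bifunctions we obtain a version on arbitrary convex sets. Theorem 1 suggests that (2) should already be sufficient, and this is true in dimension one. In Section 3 we prove that it is false in every higher dimension, even when (1) is required for all chains with at most a prescribed number of random states.

Earlier work on diagonal subdifferentials, such as [3, 7, 8], deals with their maximal monotonicity, whereas the operators considered here need not be monotone. The case $m=1$ of (2) is the relaxed one-sided Lipschitz condition for $-T$ with constant zero (see [5]). A related weak form of cyclic monotonicity was used for differential inclusions in [6]. A recent extension of Theorem 1 in another direction, to quasi-convex potentials, is given in [4]. The idea of dualizing a convexity constraint by means of Markov kernels is familiar from the sweeping operators of Rochet and Choné [9]. Standard facts of convex analysis, including the sum and maximum formulas for subdifferentials, can be found in [11].

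## 2 An Integration Theorem

Every convex function $f:C\to\mathbb R$ and every chain in $C$ satisfy
$$\sum_i\mu_if(\overline x_i)\le\sum_{i,j}\mu_ip_{ij}f(x_j)=\sum_j\mu_jf(x_j).\tag{3}$$
This inequality takes the place of the telescoping sum along a cycle.

**Theorem 2** *Let $C$ be nonempty and convex and let $T:C\rightrightarrows X^*$ be regular. The following statements are equivalent:*

*(a) $T$ is Markov monotone;*

*(b) for every $x_0\in C$ and $x_0^*\in T(x_0)$, the operator $T$ has a cyclically monotone selection $s$ with $s(x_0)=x_0^*$;*

*(c) there is $F\in\mathcal F(C)$ such that*
$$\sigma_T(x,y-x)\le F(x,y)\le\sigma_T(y,y-x)\quad\forall x,y\in C.\tag{4}$$

*In this case every $F$ as in (c) satisfies $A^F=T+N_C$, and the largest such bifunction is*
$$F_T(x,y)=\inf\sum_{i=1}^m\mu_i\,\sigma_T(x_i,x_i-\overline x_i),\tag{5}$$
*the infimum being taken over all chains in $C$ from $x$ to $y$.*

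**Proof.** (a)⇒(c). The bifunction $F_T$ satisfies the first inequality in (4) by (1). The cycle $x_0=x$, $x_1=y$ gives the second. In particular, $F_T$ is finite and vanishes on the diagonal.

Take chains from $x$ to $y$ and from $x$ to $y'$, and let $t\in(0,1)$. Identify their initial states and keep all other states distinct. Give the common state the convex combination, with coefficients $t$ and $1-t$, of the two initial rows. Multiply the remaining weights by $t$ and $1-t$, respectively. The result is a chain from $x$ to $ty+(1-t)y'$ whose cost is the same convex combination of the two costs. Thus $F_T(x,\cdot)$ is convex.

Next take chains from $x$ to $y$ and from $y$ to $z$, with initial states $0$ and $0'$. Form their disjoint union and exchange the rows of $0$ and $0'$. Both states have weight $1$, so the weights remain invariant. State $0$ lies at $x$ and now has barycenter $z$. State $0'$ lies at $y$ and now has barycenter $y$, so it contributes nothing to the cost. We have obtained a chain from $x$ to $z$ whose cost is the sum of the two costs. This proves (iii).

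Finally, (iii) and (4) give $F_T(x,z)\ge F_T(x,y)-\sigma_T(y,y-z)$. Since $T(y)$ is bounded, $F_T(x,\cdot)$ is lower semicontinuous at $y$. Hence $F_T\in\mathcal F(C)$.

(c)⇒(b). Let $f=F(x_0,\cdot)+\delta_C$. By (4) we have $x_0^*\in\partial f(x_0)$, and
$$f(x)-f(y)\le F(y,x)\le\sigma_T(x,x-y)\quad\forall x,y\in C.\tag{6}$$
So each $x\in C$ minimizes $f+\sigma_T(x,x-\cdot)$. The second summand is convex and continuous, and the sum formula yields $\partial f(x)\cap T(x)\ne\emptyset$. Choose $s(x)$ in this intersection, with $s(x_0)=x_0^*$.

(b)⇒(a). Given a chain, choose $x_0^*\in T(x_0)$ attaining $\sigma_T(x_0,\overline x_0-x_0)$, and take $s$ as in (b). Theorem 1 provides a convex function $f$ with $s(x)\in\partial f(x)$ on $C$. By (3),
$$\sum_{i=0}^m\mu_i\langle s(x_i),\overline x_i-x_i\rangle\le\sum_{i=0}^m\mu_i\big(f(\overline x_i)-f(x_i)\big)\le0,$$
and (1) follows.

Now let $F$ be as in (c). For a chain from $x_0$ to $y$ and $f=F(x_0,\cdot)$, inequalities (3) and (6) give
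$$F(x_0,y)=f(\overline x_0)-f(x_0)\le\sum_{i=1}^m\mu_i\big(f(x_i)-f(\overline x_i)\big)\le\sum_{i=1}^m\mu_i\sigma_T(x_i,x_i-\overline x_i).$$
Therefore $F\le F_T$.

The inclusion $T+N_C\subseteq A^F$ follows from (4). Conversely, let $x^*\in A^F(x)$. For $y\in C$ and $t\in(0,1]$, (4) gives $\langle x^*,y-x\rangle\le\sigma_T(x+t(y-x),y-x)$. Letting $t\searrow0$ and using regularity, we obtain
$$x^*\in\partial\big(\sigma_T(x,\cdot-x)+\delta_C\big)(x)=T(x)+N_C(x).\qquad\square$$

This leads to the announced characterization.

**Corollary 3** *Let $C$ be nonempty and convex.*

*(a) If $C$ is open, an operator $T:C\rightrightarrows X^*$ is integrable on $C$ if and only if it is regular and Markov monotone. In this case $F_T$ is the largest $F\in\mathcal F(C)$ with $A^F=T$.*

*(b) Let $L\ge0$. An operator on $C$ equals $A^F$ for some $F\in\mathcal F(C)$ with $F(x,y)\le L\|y-x\|$ on $C\times C$ if and only if it equals $T+N_C$ for some regular Markov monotone operator $T$ with values contained in $LB_{X^*}$.*

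**Proof.** In both cases sufficiency follows from Theorem 2. For necessity, let $F\in\mathcal F(C)$. Since $F(x,y)\ge F(z,y)-F(z,x)$, we have
$$\partial\big(F(z,\cdot)+\delta_C\big)(x)\subseteq A^F(x)\quad\forall x,z\in C.\tag{7}$$

In case (a), put $T=A^F$ and $g_z=F(z,\cdot)$. The function $g_z$ is continuous, being convex, finite and lower semicontinuous on an open subset of a Banach space. In case (b), put $T=A^F\cap LB_{X^*}$. By (iii), $F(z,\cdot)$ is $L$-Lipschitz, and we let $g_z$ be a convex $L$-Lipschitz extension of it to $X$.

In both cases $\emptyset\ne\partial g_z(x)\subseteq T(x)$ for $x,z\in C$, and $T(x)$ is convex and weak\* compact. The first inequality in (4) holds by definition. For the second, take $y^*\in\partial g_x(y)$ and note that $F(x,y)=g_x(y)-g_x(x)\le\langle y^*,y-x\rangle$.

For $v=y-x$ and $0<t<t'\le1$, (4) and (iii) give
$$(t'-t)\,\sigma_T(x+tv,v)\le F(x+tv,x+t'v)\le t\,\sigma_T(x,-v)+g_x(x+t'v).$$
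Let $t\searrow0$, divide by $t'$, and let $t'\searrow0$. This yields
$$\limsup_{t\searrow0}\sigma_T(x+tv,v)\le g_x'(x;v)\le\sigma_T(x,v).$$
Thus $T$ is regular, and Theorem 2 gives the remaining assertions. □

**Remark 1** *The operator does not determine the bifunction. On $C=(0,1)$, both $\frac12(y^2-x^2)+|y-x|$ and $x(y-x)+|y-x|$ belong to $\mathcal F(C)$ and have diagonal subdifferential $[x-1,x+1]$. For the second bifunction, (iii) reduces to $ab+|a|+|b|\ge|a+b|$ for $|a|,|b|\le1$.*

A single-valued operator with nonzero curl is not integrable. The next result shows that, for strongly monotone Lipschitz operators, an arbitrarily small thickening removes this obstruction locally.

**Corollary 4** *Let $X$ be a Hilbert space and $c,L,\varepsilon>0$. Let $S:X\rightrightarrows X$ be regular and $L$-Lipschitz, and suppose that*
$$\sigma_S(y,y-x)\ge\sigma_S(x,y-x)+c\|y-x\|^2\quad\forall x,y\in X.$$
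*Then $T=S+\varepsilon B$ is integrable on every nonempty open convex set $C$ of diameter at most $2\varepsilon c/L^2$. The constant $2$ cannot be increased, even for linear maps $S$ on $\mathbb R^2$.*

**Proof.** Let $x_0\in C$ and $x_0^*\in\xi+\varepsilon B$, where $\xi\in S(x_0)$. The convex function $f=\langle\xi,\cdot\rangle+\varepsilon\|\cdot-x_0\|$ satisfies $x_0^*\in\partial f(x_0)$.

Let $y=x_0+re\in C$ with $r>0$ and $\|e\|=1$. For a unit vector $v$ and $t=\|e-v\|$, we have
$$\sigma_S(y,v)\ge\sigma_S(x_0+rv,v)-Lrt\ge\langle\xi,v\rangle+cr-Lrt.$$
Since $1-\langle e,v\rangle=t^2/2$, it follows that
$$\sigma_T(y,v)-\langle\nabla f(y),v\rangle\ge cr-Lrt+\frac{\varepsilon t^2}2\ge cr-\frac{L^2r^2}{2\varepsilon}\ge0.$$
Hence $\nabla f(y)\in T(y)$. Statement (b) of Theorem 2 therefore holds, and $T$ is integrable on $C$.

For sharpness, take $\varepsilon=1$ and $S=\delta^2I+\delta J$, where $J$ is the rotation by $\pi/2$. Then $\varepsilon c/L^2=1/(1+\delta^2)$. Let $C$ be an open disc of any fixed diameter greater than $2$. Place it so that it contains the origin and an arc $\{re_r(\theta):0\le\theta\le\ell\}$ with $r>2$ and $\ell>0$. It suffices to show that $T$ is not integrable on $C$ for small $\delta>0$.

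Suppose that $T=A^F$ and put $f=F(0,\cdot)$. Then $f(0)=0$, $f\ge\|\cdot\|$, and $\partial f\subseteq T$ by (7). If $y$ lies on the arc and $\alpha e_r+\beta e_\theta\in\partial f(y)$, then
$$1\le f(y)/r\le\alpha,\qquad(\alpha-\delta^2r)^2+(\beta-\delta r)^2\le1.$$
For $\delta^2r\le1$ we deduce $\alpha\le1+\delta^2r$ and $\beta\ge\delta(r-\sqrt{2r})$. Thus the Lipschitz function $\theta\mapsto f(re_r(\theta))/r$ takes values in $[1,1+\delta^2r]$ and has right derivative at least $\delta(r-\sqrt{2r})$. Consequently $\ell(r-\sqrt{2r})\le\delta r$, which is false for small $\delta$. □

## 3 The necessity of random states

We now construct a planar operator that has no convex potential, but has potentials whose failure of convexity can be moved away from any $k$ prescribed points.

**Lemma 5** *For every integer $k\ge0$ there are $\eta>0$ and a regular Lipschitz operator $T:\mathbb R^2\rightrightarrows\mathbb R^2$ with the following properties.*

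*(a) Let $x_0\in\mathbb R^2$, $x_0^*\in T(x_0)$, and let $Z\subseteq\mathbb R^2$ have at most $k$ points. Then there are a convex function $f:\mathbb R^2\to\mathbb R$ and a smooth function $\psi\ge0$, vanishing on $Z\cup(x_0+\eta B)$, such that*
$$x_0^*\in\partial f(x_0)\quad\text{and}\quad\partial f(x)+\nabla\psi(x)\subseteq T(x)\quad\forall x\in\mathbb R^2.$$

*(b) $T$ has no cyclically monotone selection on the disc $\{\|x\|<3\}$.*

**Proof.** (I) *Auxiliary functions.* Fix $\rho\in C_c^\infty((1,3))$ with $\rho(r)=2r$ on $[3/2,5/2]$, and define the smooth vector field $V=\frac{\rho(r)}r e_\theta$.

For $\tau\in(0,1)$, fix a smooth $2\pi$-periodic function $\lambda_0:\mathbb R\to[0,1]$ that equals $1$ on $[-\tau,\tau]$ and vanishes on $[2\tau,2\pi-2\tau]$. Given $x_0$ and $Z$, let $\theta_z$ be the polar angle of $z$, taken to be $0$ for the origin, and put
$$\lambda(\theta)=1-\prod_{z\in Z\cup\{x_0\}}\big(1-\lambda_0(\theta-\theta_z)\big).$$
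The mean value $\overline\lambda$ of $\lambda$ is at most $(k+1)\tau$. For small $\tau$ we may therefore define
$$G(\theta)=\int_{\theta_{x_0}}^\theta\frac{\lambda(t)-\overline\lambda}{1-\overline\lambda}\,dt,\qquad g=\rho(r)G(\theta).$$
The function $G$ is periodic, so $g$ is smooth on $\mathbb R^2$, with $\nabla g=G'V+G\rho'e_r$. Both $|G|$ and $|G'-\lambda|$ are at most $2\pi\overline\lambda/(1-\overline\lambda)$. Hence we can fix $\tau$ so that, for all $x_0$ and $Z$,
$$\|\nabla g-\lambda V\|\le\frac1{48},\qquad g(x_0)=0,\qquad\nabla g(x_0)=V(x_0).\tag{8}$$

Next fix $a\ge1/\sin\tau$, independent of $x_0$ and $Z$, such that $|\lambda'|\le a$ and the maps $V$, $\nabla g$ and $\nabla g-V$ are $a$-Lipschitz. Put $\eta=1/a$ and $w=1/(48a)$.

(II) *The operator.* Choose $\Phi\in C_c^\infty((-1,1))$ with $0\le\Phi\le1$, $|\Phi'|\le1/4$, $\Phi'(-1/2)=1/4$ and $\Phi'(1/2)=-1/4$. Let $b(x)=w\,\Phi((\|x\|-2)/w)$ and
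$$K_1(x)=V(x)+B,\qquad K_2(x)=\nabla b(x)+\tfrac1{24}B,\qquad K(x)=\operatorname{co}\big(K_1(x)\cup K_2(x)\big).$$
Note that $K_2(x)\subseteq\frac12B$. Let $L$ be a Lipschitz constant of $K$, and set
$$M=\max\{8L,12a\},\qquad\Lambda=2M\max\rho^2.$$
Let $h_0(x)=\|x\|$ for $\|x\|\ge1$ and $h_0(x)=(1+\|x\|^2)/2$ otherwise. Define
$$h=a\|\cdot\|^2+\Lambda h_0,\qquad T=\nabla h+K.$$
The operator $T$ is regular and Lipschitz, commutes with rotations about the origin, and does not depend on $x_0$ or $Z$.

(III) *A potential through $K_1(x_0)$.* Write $d=x-x_0$ and put
$$\psi=(1-\lambda(\theta))\,b,\qquad\chi(t)=\int_0^t\max\{1-at',0\}\,dt',\qquad f_1(x)=g(x)+\chi(\|d\|).$$
The function $\psi$ is smooth and nonnegative and vanishes on $Z$. A point where $\psi\ne0$ has norm at least $3/2$ and angular distance at least $\tau$ from $\theta_{x_0}$. Its distance from $x_0$ therefore exceeds $\sin\tau\ge\eta$. So $\psi$ also vanishes on $x_0+\eta B$.

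The function $g+\frac a2\|\cdot\|^2$ is convex, and $\chi(t)+\frac a2t^2$ is convex and increasing on $[0,\infty)$. Thus $h+f_1$ is convex. By (8), its subdifferential at $x_0$ is $\nabla h(x_0)+K_1(x_0)$, and
$$f_1(x)\ge\langle V(x_0),d\rangle+\|d\|-a\|d\|^2.\tag{9}$$

If $0<\|d\|\le\eta$, then
$$\|\nabla f_1(x)-V(x)\|\le a\|d\|+(1-a\|d\|)=1,$$
so $\nabla(f_1+\psi)(x)\in K_1(x)$. If $\|d\|>\eta$, then
$$\nabla(f_1+\psi)=\nabla g+(1-\lambda)\nabla b-\frac{b\lambda'}r\,e_\theta.$$
This differs from $\lambda V+(1-\lambda)\nabla b$ by at most $1/48+wa=1/24$, and so belongs to $\lambda K_1+(1-\lambda)K_2$. We have shown that
$$\partial(h+f_1)(x)+\nabla\psi(x)\subseteq T(x)\quad\forall x\in\mathbb R^2.\tag{10}$$

(IV) *Proof of (a).* Choose $\xi\in K_2(x_0)$ such that
$$x_0^*\in\nabla h(x_0)+\operatorname{co}\big(K_1(x_0)\cup\{\xi\}\big).$$
Let $H$ be determined by $H(0)=0$ and $H'(t)=\min\{\max\{Mt,0\},1\}$. On the disc $U=\{x:\|d\|<3/M\}\subseteq x_0+\eta B$, define
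$$q(x)=\langle\xi,d\rangle-H(t),\qquad\text{where }t=-\langle V(x_0),d\rangle.$$

We first check that $h+q$ is convex on $U$. Since $q+\frac M2\langle V(x_0),\cdot\rangle^2$ is convex, it is enough to consider the $C^{1,1}$ function $h-\frac M2\langle V(x_0),\cdot\rangle^2$. For $x\in U$ with $\|x\|\ne1$ and any unit vector $v$,
$$M\langle V(x_0),v\rangle^2\le2M\langle V(x),v\rangle^2+\frac{18a^2}M\le\Lambda\langle\nabla^2h_0(x)v,v\rangle+2a=\langle\nabla^2h(x)v,v\rangle.$$
Here we used that $V=0$ for $r\le1$, while $\langle\nabla^2h_0\,v,v\rangle=\langle e_\theta,v\rangle^2/r$ for $r>1$. This proves the convexity.

Suppose now that $x\in U$ and $q(x)\ge f_1(x)$. From (9), $\|\xi\|\le1/2$ and $a\|d\|\le1/4$, we get
$$\frac{\|d\|}4\le t-H(t)\le\frac1{2M}.$$
Hence $\|d\|\le2/M$ and $t\ge\|d\|/4$. Consequently $\alpha:=H'(t)\ge M\|d\|/4\ge2L\|d\|$. Since $\nabla q(x)=\xi+\alpha V(x_0)$, we obtain
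$$\nabla q(x)+\tfrac\alpha2B=(1-\alpha)\xi+\alpha\big(V(x_0)+\xi+\tfrac12B\big)\subseteq K(x_0)\subseteq K(x)+\tfrac\alpha2B.$$
Comparing support functions gives $\nabla q(x)\in K(x)$.

Define $f=h+\max\{f_1,q\}$ on $U$ and $f=h+f_1$ elsewhere. We have just seen that $f=h+f_1$ wherever $\|d\|>2/M$. Thus $f$ is locally convex, hence convex. The maximum formula, (10) and the preceding paragraph give $\partial f+\nabla\psi\subseteq T$. Finally, $f_1(x_0)=q(x_0)=0$ and $\nabla q(x_0)=\xi$, so $x_0^*\in\partial f(x_0)$.

(V) *Proof of (b).* Suppose that such a selection exists. By Theorem 1 there is a finite convex function $f$ on the disc $\{\|x\|<3\}$ such that $f(y)-f(x)\le\sigma_T(y,y-x)$ there. This inequality is preserved when $f$ is averaged over rotations, so we may assume that $f$ is radial. Together with the continuity of $T$, it implies $\partial f\subseteq T$ on the disc.

Let $e_1,e_2$ be the standard basis. By symmetry, $f$ has a subgradient of the form $\gamma(r)e_1$ at $re_1$, and $\gamma$ is nondecreasing. For $|r-2|\le w$, put $\beta(r)=\gamma(r)-2ar-\Lambda$. Then $\beta(r)e_1\in K(re_1)$, that is,
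$$\beta(r)e_1=t(2e_2+y)+(1-t)\Big(\Phi'\big(\tfrac{r-2}w\big)e_1+\tfrac1{24}z\Big)$$
for some $t\in[0,1]$ and $y,z\in B$. The second coordinate gives $t\le1/24$. The first then gives
$$\Big|\beta(r)-\Phi'\big(\tfrac{r-2}w\big)\Big|\le t+\frac t4+\frac1{24}\le\frac18.$$
It follows that
$$0\le\gamma(2+w/2)-\gamma(2-w/2)\le2aw-\frac12+\frac14=\frac1{24}-\frac14<0,$$
a contradiction. □

**Theorem 6** *Let $\dim X\ge2$, let $C\subseteq X$ be nonempty, open and convex, and let $k\ge0$ be an integer. There is a regular Lipschitz operator $T:X\rightrightarrows X^*$ such that:*

*(a) inequality (1) holds for every chain in $X$ with at most $k$ random states, and in particular for every cycle;*

*(b) $T$ is integrable on every nonempty open convex set of sufficiently small diameter;*

*(c) $T$ has no cyclically monotone selection on $C$, and hence is not integrable on $C$.*

**Proof.** (I) Consider first the planar operator of Lemma 5. At every zero $x$ of $\psi$ we have $\nabla\psi(x)=0$, hence $\partial f(x)\subseteq T(x)$. Thus statement (b) of Theorem 2 holds on every convex set of diameter at most $\eta$, and $T$ is Markov monotone on every such set. In particular, each function $t\mapsto\sigma_T(x+tv,v)$ is locally nondecreasing, and therefore nondecreasing on $\mathbb R$.

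Take a chain with at most $k$ random states, and let $Z$ be the set of their positions. Choose $x_0^*\in T(x_0)$ attaining $\sigma_T(x_0,\overline x_0-x_0)$. Take $f$ and $\psi$ from Lemma 5 and put $u=f+\psi$. Integrating along segments, we obtain
$$u(x)-u(y)\le\int_0^1\sigma_T(y+t(x-y),x-y)\,dt\le\sigma_T(x,x-y).\tag{11}$$

Put $\Delta_i=u(x_i)-\sum_jp_{ij}u(x_j)$. Invariance of the weights gives $\sum_i\mu_i\Delta_i=0$. If $i\ge1$ is not random, then $\Delta_i\le\sigma_T(x_i,x_i-\overline x_i)$ by (11).

If $i$ is random or $i=0$, then $\psi(x_i)=0$. Since $u\ge f$ and $f$ is convex,
$$\Delta_i\le f(x_i)-f(\overline x_i)\le\langle x_i^*,x_i-\overline x_i\rangle$$
for every $x_i^*\in\partial f(x_i)\subseteq T(x_i)$. Using the chosen $x_0^*$ for $i=0$ and summing with the weights $\mu_i$, we get
$$0\le-\sigma_T(x_0,\overline x_0-x_0)+\sum_{i=1}^m\mu_i\sigma_T(x_i,x_i-\overline x_i),$$
which is (1).

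(II) For the general case, denote the planar operator by $T_0$ and fix $z\in C$. Choose an injective linear map $E:\mathbb R^2\to X$ with $z+E(3B)\subseteq C$, and a continuous linear map $Q:X\to\mathbb R^2$ with $QE=I$. Define
$$T(x)=Q^*T_0(Q(x-z)).$$
Then $T$ is regular and Lipschitz, and $\sigma_T(x,v)=\sigma_{T_0}(Q(x-z),Qv)$.

The affine map $x\mapsto Q(x-z)$ sends chains to chains with the same matrix and weights. This proves (a). It also shows that $T$ is Markov monotone on convex sets of diameter at most $\eta/\|Q\|$, so (b) follows from Corollary 3.

If $s$ were a cyclically monotone selection of $T$ on $C$, then $y\mapsto E^*s(z+Ey)$ would be a cyclically monotone selection of $T_0$ on $3B$. This contradicts Lemma 5(b). By Theorem 2 and Corollary 3, $T$ is not integrable on $C$. □

**Remark 2** *The assumption on the dimension is necessary. For a regular operator on an interval of $\mathbb R$, the case $m=1$ of (2) says that $\min T$ and $\max T$ are nondecreasing. The selection equal to $\min T$ to the left of $x_0$, to $x_0^*$ at $x_0$, and to $\max T$ to the right of $x_0$ is then nondecreasing, hence cyclically monotone. So $T$ is Markov monotone by Theorem 2.*

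Corollary 3 covers every bifunction considered in [2] when $C=X$, and describes $A^F$ on the interior of $C$ in general. On the whole of a closed convex set it covers the Lipschitz bifunctions. Without a Lipschitz bound, $A^F$ may be empty at points outside the interior of $C$, and we do not know a comparable characterization in that case.
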